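\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}

\title{Change-Point Detection via Piecewise Linear Fitting:\\ MIP Formulations with Gap $1+\eps$ and Optimal Exponent in $1/\eps$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Narula, Dey and Xie gave mixed-integer programming (MIP) formulations for piecewise linear fitting whose relaxations have an integral projection onto the segment-assignment variables. This property does not control the fitting error, and their relaxation bound is zero. We extend the property to the error. For $T$ observations, any number $K$ of continuously joined segments and any $\eps\in(0,1]$, we add continuous variables and linear constraints so that the projection onto the assignment variables \emph{and the error} is the convex hull, up to a factor $1+\eps$ in the error coordinate. The relaxation bound is then within $1+\eps$ of the optimum at the root and after any branching on assignments. Up to logarithmic factors, the size is $T^{O(1)}\eps^{-1}$, whatever the data values. It is $T^{O(1)}\eps^{-1/2}$ for squared error with inactive coefficient bounds. We prove unconditionally that no linear formulation improves the exponent $1$ for absolute error or the exponent $1/2$ for squared error. The exact hull requires size $T^{\Omega(K)}$, even with semidefinite constraints.
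\end{abstract}

\section{Introduction}

Changes in the trend of a time series are commonly located by piecewise linear (PWL) fitting. The $T$ observations are split into $K$ consecutive segments, each segment receives a line, and the segment boundaries are reported as change-points. When neighboring lines must meet, the segments cannot be fitted separately, and mixed-integer programming (MIP) is a standard way to obtain a provably optimal fit. The effort of a branch-and-bound solver then depends on the lower bounds supplied by the linear programming (LP) relaxation.

\citet{ndx} encode the segment-assignment variables $\delta$ by nested binary vectors. Their main theorem (Proposition~1 and Corollary~1 there) is that the relaxation has an integral projection onto $\delta$. This says nothing about the fitting error $z$, and the resulting bound on $z$ is in fact zero (Proposition~\ref{prop:zero}). We strengthen the theorem to the pair $(\delta,z)$. Call a formulation \emph{$\eps$-tight} if every point $(\delta,z)$ of its relaxation lies in the convex hull of the feasible pairs once $z$ is multiplied by $1+\eps$. Our contributions are the following.
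\begin{itemize}
\item We give an $\eps$-tight formulation of continuous PWL fitting under the $\ell_1$ and $\ell_2$ losses. It has no new binary variables and has size $O(T^{13}\eps^{-1}\log^2(T/\eps))$ for every $K$ and all data. For the $\ell_2$ loss with inactive coefficient bounds, $\eps^{-1}$ improves to $\eps^{-1/2}$ (Proposition~\ref{prop:main}).
\item We show that the exponent $1$ for the $\ell_1$ loss and the exponent $1/2$ for the $\ell_2$ loss cannot be lowered by any linear formulation, even at the price of a larger polynomial in $T$ (Proposition~\ref{prop:lower}(a)).
\item We show that for $\eps=0$ the worst-case size is $T^{\Theta(K)}$, for linear and semidefinite formulations alike (Proposition~\ref{prop:lower}(b)).
\end{itemize}
The results are theoretical. We have not optimized the power of $T$, and we make no claim about solver runtimes.

\subsection{Literature Review}

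MIP models for continuous univariate PWL fitting were developed by \citet{rebennack}, \citet{kong} and \citet{goldberg}, and strengthened by \citet{ndx}. \citet{ploussard} tighten related models in higher dimensions. To our knowledge, none of these relaxations has a bounded gap. Exact hulls are known for some other multi-period quadratic problems with indicators \citep{lga}. The general LP approximations of \citet{bienstock} for bounded treewidth have additive errors in both feasibility and objective.

On the algorithmic side, \citet{hudson} observed that a breakpoint of an optimal fit either lies at an observation or does not constrain the fit locally. \citet{fearnhead} give an exact dynamic program for breakpoints at observations, and \citet{runge} restrict the fitted values at breakpoints to a finite set. \citet{nd} solve the multi-dimensional problem with one shared breakpoint in polynomial time. The closest algorithmic result is the fully polynomial approximation scheme of \citet{aronov}, which discretizes vertically and returns one nearly optimal fit. Its value could be imposed as a single cut on $z$, but that cut does not grow when branching excludes the good assignments. An $\eps$-tight formulation must approximate the errors of all assignments at once. We borrow Hudson's dichotomy, vertical discretization, and the passage from dynamic programs to flow formulations \citep{martin}. We add two facts: $O(T^2)$ error scales serve all assignments, and each scale needs size only nearly linear in the number of grid values.

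Our lower bounds use the factorization framework of \citet{yannakakis} and pass through subset-sum problems, whose polytopes were studied by \citet{pokutta} and \citet{avis}. We test equalities by sums of squares, an idea of \citet{behrend} that \citet{abboud} used for subset sum. The semidefinite bound rests on theorems of \citet{lrs}, \citet{grigoriev} and \citet{schoenebeck}. The new step is to embed a sum in the fitting error with only a polynomial loss of precision.

Section~\ref{sec:form} describes the existing and the proposed formulations. Section~\ref{sec:lp} compares their relaxations and proves the lower bounds, and Section~\ref{sec:concl} lists open questions. Two supporting constructions are in the appendices.

\section{Multiple Change-Point Detection with Continuity}\label{sec:form}

Write $[n]=\{1,\dots,n\}$. The data are $(x_t,y_t)$, $t\in[T]$, with $x_1<\dots<x_T$. Let $2\le K\le T$ and $q\in\{1,2\}$. We identify a line $\ell(x)=mx+c$ with the point $(m,c)$. Its residuals, and its loss on a set $I$ of consecutive indices, are
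\[
e_t(\ell)=\ell(x_t)-y_t,\qquad E_I(\ell)=\sum_{t\in I}|e_t(\ell)|^q,
\]
with the convention $e_0=e_{T+1}=0$. Lines are taken from a box $\Theta=[L^m,U^m]\times[L^c,U^c]$, and we assume that
\begin{equation}\label{eq:box}
\text{some } m_0\in[L^m,U^m] \text{ satisfies } y_t-m_0x_t\in[L^c,U^c] \text{ for all } t.
\end{equation}
This holds for the \emph{standard box} used by \citet{ndx}. There, $L^m$ and $U^m$ are the extreme slopes of lines through two observations, and $L^c$ and $U^c$ are the extreme values of $y_t-mx_t$ over $t\in[T]$ and $m\in\{L^m,U^m\}$.

For $\eta\ge0$, we say that $\ell$ and $\ell'$ \emph{$\eta$-meet after $t$} if $d=\ell'-\ell$ satisfies $|d|\le\eta$ somewhere in $[x_t,x_{t+1}]$. Since $d$ is monotone and continuous, this is equivalent to
\begin{equation}\label{eq:meet}
\sigma d(x_t)\le\eta\quad\text{and}\quad\sigma d(x_{t+1})\ge-\eta\qquad\text{for some }\sigma\in\{-1,1\}.
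\end{equation}
For $\eta=0$ we say that the lines \emph{meet}.

\subsection{Extended Alternative MIP Formulation}

We start from the Extended Alternative formulation of \citet{ndx}, which is their model with linear continuity constraints, and we keep their block labels. It minimizes $z$ subject to $z\ge\sum_t|y_t-\hat y_t|^q$, to $\ell_1,\dots,\ell_K\in\Theta$, and to the following blocks.
\begin{description}
\item[(C1)] Segment assignment: with binary $X_{j,t}$, $X_{0,t}=0$ and $X_{K,t}=1$,
\[
\delta_{j,t}=X_{j,t}-X_{j-1,t}\ge0,\qquad X_{j,t}\ge X_{j,t+1}.
\]
\item[(A2)] Value assignment: $|\ell_j(x_t)-\hat y_t|\le M_t(1-\delta_{j,t})$.
\item[(B2)] Continuity: if $\delta_{j,t}=\delta_{j+1,t+1}=1$, then $\ell_j$ and $\ell_{j+1}$ meet after $t$. This is written as a big-$M$ version of \eqref{eq:meet}, with one binary variable per breakpoint for $\sigma$.
\end{description}
We take all big-$M$ constants large enough that a switched-off constraint is redundant.

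An \emph{assignment} is a binary $\delta$ allowed by (C1). Its segments are $I_j=\{t:\delta_{j,t}=1\}$, and they may be empty. Breakpoint $j$ is \emph{active} if $I_j$ and $I_{j+1}$ are both nonempty. A \emph{fit} for $\delta$ is a sequence of lines in $\Theta$ such that $\ell_j$ and $\ell_{j+1}$ meet after $\max I_j$ for every active $j$. The least value of $z$ compatible with $\delta$ is
\[
\Phi(\delta)=\min\Big\{\sum_jE_{I_j}(\ell_j):(\ell_j)\text{ is a fit for }\delta\Big\}.
\]
This minimum is also attained for $\Theta=\R^2$, because fixing the signs in \eqref{eq:meet} leaves a linear or convex quadratic program. We call the bounds \emph{inactive} if replacing $\Theta$ by $\R^2$ does not change $\Phi$, as is the case for every sufficiently large box. When they are inactive, we use $\Theta=\R^2$ in the construction below. The case $q=2$, $\Theta=\R^2$ is the \emph{least-squares case}.

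\subsection{Proposed Network Formulation}\label{sec:net}

We build an acyclic network whose source--sink paths represent assignments and whose path costs approximate $\Phi$. Nodes and arcs may carry a cost, which is zero unless stated, and a label $(j,I)$, which means that $I_j=I$. Throughout, $I=\{a,\dots,b\}$ is nonempty, and $I'$ \emph{follows} $I$ if it starts at $b+1$. Fix $\eps\in(0,1]$ and put
\[
\tau=\eps/6,\qquad
n=\begin{cases}\lceil36T^3/\sqrt\tau\,\rceil&\text{in the least-squares case},\\ \lceil60T^4/\tau\rceil&\text{otherwise.}\end{cases}
\]

\paragraph{Scales.} For $\sigma,\sigma'\in\{-1,0,1\}$, let
\begin{equation}\label{eq:scale}
\omega(I,\sigma,\sigma')=\min_{\ell\in\Theta}\max\Big\{\max_{t\in I}|e_t(\ell)|,\ \sigma e_{a-1}(\ell),\ \sigma'e_{b+1}(\ell)\Big\}.
\end{equation}
The positive numbers among these $O(T^2)$ values are the \emph{scales}.

\paragraph{The network $G_0$.} There is a node $(j,I,\sigma,\sigma')$, labeled $(j,I)$, whenever $\omega(I,\sigma,\sigma')=0$. The source is joined to it if $a=1$ and $\sigma=0$. It is joined to the sink if $b=T$ and $\sigma'=0$. It is joined to $(j',I',\sigma',\sigma'')$ if $I'$ follows $I$ and either $j'=j+1$ and $\sigma'\ne0$, or $j'\ge j+2$ and $\sigma'=0$.

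\paragraph{Nodes of the network $G_\omega$.} For each scale $\omega$, put
\[
w=6T^2\omega,\qquad h=2w/n,\qquad V=\{-w,-w+h,\dots,w\}.
\]
There is a \emph{value node} $(j,t,s,v)$ for all $j\in[K-1]$, $t\in[T-1]$, $s\in\{t,t+1\}$ and $v\in V$. It represents a breakpoint $j$ that comes after observation $t$ and is located at $(x_s,y_s+v)$.

A \emph{type} is a pair $(j,I)$ together with an optional \emph{left pin} $s\in\{a-1,a\}$, allowed if $j>1$ and $a>1$, and an optional \emph{right pin} $s\in\{b,b+1\}$, allowed if $j<K$ and $b<T$. The value nodes of a left pin are $(j-1,a-1,s,\cdot)$, and those of a right pin are $(j,b,s,\cdot)$.

Each type with at most one pin has a family of \emph{pencils}. With no pin, there is one pencil, which consists of one fixed minimizer of $E_I$ over $\Theta$. With one pin $s$, the pencils are the sides of $\Theta$, if it is a box, and the intersections of $\Theta$ with the following straight lines of the $(m,c)$-plane:
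\begin{itemize}
\item $\{m=0\}$, if $I=\{s\}$;
\item $\{e_t=0\}$ for each $t\in I$, if $I\ne\{s\}$ and $q=1$;
\item $\{\sum_{t\in I}(x_t-x_s)e_t=0\}$, if $I\ne\{s\}$ and $q=2$.
\end{itemize}
Cut each pencil into at most nine closed pieces, so that on every piece each of $e_{a-1},e_a,e_b,e_{b+1}$ stays in one of $(-\infty,-w]$, $[-w,w]$ and $[w,\infty)$. From a bounded piece take $n+1$ equally spaced points, including its ends. From an unbounded piece take $n+1$ copies of one point. Each such sequence is a \emph{list}. Each entry $\ell$ of a list is a \emph{line node}, with label $(j,I)$ and cost $E_I(\ell)$.

\paragraph{Arcs of the network $G_\omega$.} All arcs point from left to right.
\begin{enumerate}[label=(\roman*)]
\item For a type with two pins $s\le s'$, join the value node $v$ of the left pin to the value node $v'$ of the right pin if some $\ell\in\Theta$ has $|e_s(\ell)-v|\le h$ and $|e_{s'}(\ell)-v'|\le h$. If $s=s'$, also require $v=v'$. The arc has label $(j,I)$. Its cost is the loss on $I$ of a line with $e_s=v$ and $e_{s'}=v'$.
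\item Join a line node $\ell$ with a pin $s$ to each value node $v$ of that pin with $|e_s(\ell)-v|\le h$.
\item Let $\ell$ be a line node labeled $(j,I)$ with no right pin, and let $\ell'$ be one labeled $(j',I')$ with no left pin, where $I'$ follows $I$. Join them if $j'\ge j+2$, or if $j'=j+1$ and they $h$-meet after $b$.
\item Join the source to all line nodes with $a=1$, and all line nodes with $b=T$ to the sink.
\end{enumerate}
In the least-squares case we make one change. Line nodes with a pin cost zero, and each arc (ii) costs $\min\{E_I(\ell''):e_s(\ell'')=v\}$.

\paragraph{Constraints.} In each $G_\omega$, multiply all costs by $1+\tau$ and then add $2\tau\omega^q$ to every arc leaving the source. Let $G$ be the union of $G_0$ and these networks, with a common source and a common sink. The \emph{Network formulation} adds the following block (D) to the Extended Alternative formulation.
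\begin{description}
\item[(D1)] Flow: nonnegative continuous variables send one unit of flow through $G$.
\item[(D2)] Linking: $\delta_{j,t}$ equals the total flow through nodes and arcs labeled $(j,I)$ with $t\in I$.
\item[(D3)] Error: $(1+\eps)z$ is at least the cost of the flow.
\end{description}
One variable per arc would make the size quadratic in $n$. We avoid this by grouping arcs. A \emph{bundle} is a set of arcs with a common label, or with none, between two sequences of nodes indexed by $0,\dots,n$. Its arcs $(i,k)$ must be the integer points of a convex polygon, and their cost must be a polynomial of degree at most two in $(i,k)$. Block (D) involves a bundle only through the flow leaving each $i$, the flow entering each $k$, and an upper bound on its cost. We describe these quantities by the following lemma, proved in Appendix~\ref{app:bundle}.

\begin{lemma}[Compact Description of a Bundle]\label{lem:bundle}
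Consider the triples $(\mu,\nu,\zeta)$ for which some nonnegative flow on a given bundle has outflows $\mu$, inflows $\nu$ and cost at most $\zeta$. They form a projection of a polyhedron with $O(n\log^2n)$ variables and constraints.
\end{lemma}

\begin{remark}[Unused Segments]
In (B2), an empty segment switches off continuity between its neighbors, and $G$ reproduces this. To require that all $K$ segments be used, delete the arcs that skip a segment index, including those at the source and the sink. All proofs below carry over.
\end{remark}

\begin{remark}[Fitting without Continuity]
Without (B2), $\Phi$ is a sum of independent segment costs. The classical dynamic program \citep{bai} then gives the exact hull with $O(KT^2)$ arcs, also for multi-dimensional responses. The difficulty addressed here comes entirely from continuity.
\end{remark}

\section{Comparison of Linear Programming Relaxations in $(\delta,z)$-Space}\label{sec:lp}

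Let $\cP$ be the convex hull of the assignments, and let
\[
\cH=\operatorname{conv}\{(\delta,z):\delta\text{ is an assignment},\ z\ge\Phi(\delta)\}.
\]

\begin{definition}[$\eps$-Tightness]
A formulation is \emph{$\eps$-tight} if the projection $R$ of its continuous relaxation onto $(\delta,z)$ contains $\cH$, and $(\delta,(1+\eps)z)\in\cH$ for all $(\delta,z)\in R$.
\end{definition}

\subsection{Tightness of the Network Formulation}

We need three preliminary lemmas.

\begin{lemma}[Repairing Small Jumps]\label{lem:repair}
Suppose that the lines $\ell_j\in\Theta$ $\eta$-meet at every active breakpoint of $\delta$. Then $\delta$ has a fit $(\ell_j')$ with $|e_t(\ell'_j)|\le|e_t(\ell_j)|+2K\eta$ for all $j$ and $t$.
\end{lemma}

\begin{proof}
We may assume $\eta>0$. Working from left to right, add constants $s_j$ with $|s_j|\le K\eta$ so that the lines $\ell_j+s_j$ meet at all active breakpoints. This suffices if $\Theta=\R^2$.

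Otherwise, let $\rho=(U^c-L^c)/2$, and let $\ell_0$ have slope $m_0$ and intercept $(L^c+U^c)/2$. By \eqref{eq:box}, $|e_t(\ell_0)|\le\rho$. Put
\[
\ell'_j=(1-\theta)(\ell_j+s_j)+\theta\ell_0,\qquad\theta=K\eta/(\rho+K\eta).
\]
These lines still meet, and their slopes lie in $[L^m,U^m]$. Their intercepts are within $(1-\theta)(\rho+K\eta)=\rho$ of that of $\ell_0$, so they lie in $\Theta$. Finally, $|e_t(\ell_j')|\le|e_t(\ell_j)|+K\eta+\theta\rho$ and $\theta\rho\le K\eta$.
\end{proof}

For an assignment $\delta$, consider the vectors $(\sigma_0,\dots,\sigma_K)$ with $\sigma_j=\pm1$ at active breakpoints and $\sigma_j=0$ elsewhere. Define
\[
\omega(\delta)=\min_\sigma\ \max_{j:I_j\ne\emptyset}\omega(I_j,\sigma_{j-1},\sigma_j).
\]
Thus $\omega(\delta)$ is either zero or a scale.

\begin{lemma}[Scale of an Assignment]\label{lem:scale}
Every assignment satisfies $\omega(\delta)\le\Phi(\delta)^{1/q}\le5T^2\omega(\delta)$.
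\end{lemma}

\begin{proof}
Take an optimal fit, and take the signs $\sigma_j$ from \eqref{eq:meet} with $\eta=0$. At an active breakpoint $j$ with $b=\max I_j$,
\[
\sigma_je_b(\ell_{j+1})\le\sigma_je_b(\ell_j)\le\Phi(\delta)^{1/q},\qquad
\sigma_je_{b+1}(\ell_j)\le\sigma_je_{b+1}(\ell_{j+1})\le\Phi(\delta)^{1/q}.
\]
Hence each $\ell_j$ has value at most $\Phi(\delta)^{1/q}$ in \eqref{eq:scale}, which gives the first inequality.

Conversely, take signs attaining $\omega(\delta)$ and lines attaining the minima \eqref{eq:scale}. They satisfy \eqref{eq:meet} with $\eta=2\omega(\delta)$. By Lemma~\ref{lem:repair}, there is a fit whose $T$ residuals are at most $(4K+1)\omega(\delta)\le5T\omega(\delta)$ in absolute value.
\end{proof}

Call an active breakpoint $j$ of a fit \emph{pinned} if $\ell_j(x_s)=\ell_{j+1}(x_s)$ for some $s\in\{\max I_j,\min I_{j+1}\}$, and fix one such $s$ as its pin. This gives a type to every nonempty segment. At an unpinned active breakpoint, both inequalities in \eqref{eq:meet} hold strictly with $\eta=0$. The next lemma adapts the dichotomy of \citet{hudson}.

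\begin{lemma}[Form of an Optimal Fit]\label{lem:form}
Every assignment has an optimal fit in which the line of each nonempty segment with at most one pin lies in a pencil of its type.
\end{lemma}

\begin{proof}
Take an optimal fit with the largest number of pinned breakpoints, and a segment $I=I_j$ with at most one pin. Let $A$ be the convex set of lines in $\Theta$ that agree with $\ell_j$ at its pin, if there is one. Small moves of $\ell_j$ within $A$ preserve the fit. Hence $\ell_j$ is a local, and therefore global, minimizer of $E_I$ on $A$.

Now move $\ell_j$ linearly to any other minimizer. No strict inequality in \eqref{eq:meet} can become tight on the way, since at the first such moment we would have an optimal fit with more pinned breakpoints. So we may replace the lines, one at a time, by arbitrary minimizers, without changing the pins or the values there.

It remains to find a minimizer in a pencil. This is immediate if there is no pin, or if some minimizer lies on a side of $\Theta$. Otherwise, let $s$ be the pin. If $I=\{s\}$, then $E_I$ is constant on $A$, so $\Theta=\R^2$ and we may take slope zero. If $I\ne\{s\}$ and $q=1$, the minimizers form a compact interval. Its ends are kinks of $E_I$, where some $e_t$ with $t\in I$ vanishes. If $I\neq\{s\}$ and $q=2$, the equation of the pencil is the first-order condition on $A$.
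\end{proof}

\begin{proposition}[Tightness of the Network Formulation]\label{prop:main}
For all data, all $K$, $q\in\{1,2\}$ and $\eps\in(0,1]$, block (D) removes no feasible solution of the Extended Alternative formulation. Both block (D) alone and the Network formulation are $\eps$-tight. The number of variables and constraints is
\[
O\big(T^{13}\eps^{-1}\log^2(T/\eps)\big),
\]
and it is $O\big(T^{12}\eps^{-1/2}\log^2(T/\eps)\big)$ if $q=2$ and the bounds are inactive.
\end{proposition}

\begin{proof}
The labels along any source--sink path define an assignment. For a path of $G_\omega$, let $\kappa$ denote its cost before the final multiplication and addition. We prove two claims:
\begin{align}
\Phi(\delta)&\le(1+\tau)\kappa+2\tau\omega^q&&\text{for every path of $G_\omega$ with assignment $\delta$},\label{eq:sound}\\
\kappa&\le(1+\tau)^2\Phi(\delta)&&\text{for some such path, if $\omega=\omega(\delta)>0$}.\label{eq:complete}
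\end{align}
The cost estimates in Steps 1 and 2 are for the general case. Step 3 replaces them in the least-squares case.

\emph{Step 1: from a path to a fit.} For each nonempty segment, take the line of its line node, or the line $\ell\in\Theta$ that certifies its arc (i). On the segment, this line is within $h$ of the line whose loss is charged. At each active breakpoint, the path uses a value node or an arc (iii), so the chosen lines $2h$-meet. By Lemma~\ref{lem:repair}, there is a fit whose absolute residuals exceed the charged ones by at most $(4K+1)h\le5Th$. Hence
\[
\Phi(\delta)^{1/q}\le\kappa^{1/q}+5T^2h\le\kappa^{1/q}+\tau\omega.
\]
This gives \eqref{eq:sound}. For $q=2$, square it and use $2\omega\sqrt\kappa\le\kappa+\omega^2$.

\emph{Step 2: from a fit to a path.} Take the fit of Lemma~\ref{lem:form}. By Lemma~\ref{lem:scale}, $|e_t(\ell_j)|<w$ for $t\in I_j$. The same holds at the pins of segment $j$, because the two adjacent lines agree there. Round the residual at each pin to a nearest element of $V$, using a fixed rule for ties. Each segment with two pins then has an arc (i), certified by $\ell_j$.

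For each other nonempty segment, take a piece containing $\ell_j$, and let $\tilde\ell_j$ be the nearest entry of its list. A residual that stays in $[-w,w]$ on the piece changes by at most $h/2$. On an unbounded piece it is constant. This applies to $e_a$ and $e_b$, hence to all $e_t$ with $t\in I_j$, and to the residual at the pin. In particular, the required arcs (ii) exist.

Consider an unpinned active breakpoint $j$, with sign $\sigma$ and $b=\max I_j$. We have $\sigma e_b(\ell_{j+1})\le\sigma e_b(\ell_j)<w$. So, on the piece of $\ell_{j+1}$, the function $\sigma e_b$ stays either in $[-w,w]$ or in $(-\infty,-w]$. In the first case, $\sigma e_b(\tilde\ell_{j+1})\le\sigma e_b(\tilde\ell_j)+h$. In the second, $\sigma e_b(\tilde\ell_{j+1})\le-w\le\sigma e_b(\tilde\ell_j)$. The argument at $b+1$ is symmetric. Thus \eqref{eq:meet} holds with $\eta=h$, and the arc (iii) exists.

We have obtained a path with assignment $\delta$ and $\kappa^{1/q}\le\Phi(\delta)^{1/q}+Th$. Since $Th\le\tau\omega\le\tau\Phi(\delta)^{1/q}$, claim \eqref{eq:complete} follows.

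\emph{Step 3: the least-squares case.} Here $9Th^2\le\tau\omega^2$, and every segment is charged the least loss compatible with the values at its pins.

For \eqref{eq:complete}, use the path of Step 2. Let $\mathcal V$ be the linear space of sequences of lines that agree at the pinned breakpoints. All elements of $\mathcal V$ near the optimal fit are fits, so the optimal fit minimizes the loss over $\mathcal V$. Add to it the element of $\mathcal V$ that interpolates the rounding errors at the pins, taken constant on segments with one distinct pin and zero on segments with none. The sum takes the rounded values at the pins. By Pythagoras' theorem, its loss is at most $\Phi(\delta)+Th^2$. Hence $\kappa\le(1+\tau)\Phi(\delta)$.

For \eqref{eq:sound}, take any path. Let $\ell_j$ be the line of the line node of segment $j$, or the line charged on its arc (i). For each active breakpoint, choose a point in its gap that is within vertical distance $h$ of both adjacent lines. At a value node, choose $(x_s,y_s+v)$. Two of these points share an abscissa only if they enclose a segment with one observation, and three never do. If both come from value nodes, they coincide, by the condition $v=v'$ in (i). Otherwise, move one that does not come from a value node onto the other, a distance of at most $2h$.

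Each $\ell_j$ can now be made to pass through its points by adding an affine function that is at most $3h$ in absolute value on $I_j$. The resulting lines $\ell'_j$ form a fit with the prescribed values at all pins, and lines with two pins are unchanged. For a segment with at most one pin, let $\Pi$ be the orthogonal projection of $\R^{I_j}$ onto the value vectors of the lines that vanish at the pin (all lines, if there is no pin). Write $e(\ell)$ for the residual vector on $I_j$. Then $E_{I_j}(\ell_j')$ exceeds the charge by exactly $\|\Pi e(\ell_j')\|^2$. The pencils were defined so that $\Pi e(\ell_j)=0$, so this excess is at most $9h^2|I_j|$. Summing gives $\Phi(\delta)\le\kappa+\tau\omega^2$.

\emph{Step 4: tightness.} Let $\Psi(\delta)$ be the least cost of a path of $G$ with assignment $\delta$. The paths of $G_0$ give exactly the assignments with $\omega(\delta)=0$, which by Lemma~\ref{lem:scale} are those with $\Phi(\delta)=0$. Together with \eqref{eq:sound}, \eqref{eq:complete} and Lemma~\ref{lem:scale}, this shows that
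\[
\Phi(\delta)\le\Psi(\delta)\le\big((1+\tau)^3+2\tau\big)\Phi(\delta)\le(1+\eps)\Phi(\delta)
\]
for every assignment. If $z\ge\Phi(\delta)$, a cheapest path for $\delta$ therefore satisfies (D). So the block is valid and its projection contains $\cH$. Conversely, a unit flow in an acyclic network is a convex combination of paths, and each path costs at least the value of $\Phi$ at its assignment. Thus (D) implies $(\delta,(1+\eps)z)\in\cH$. The projection of the whole relaxation lies between $\cH$ and that of (D), so it is $\eps$-tight as well.

\emph{Step 5: size.} Each $G_\omega$ has $O(T^3)$ types and $O(T^4)$ lists, and each list can be followed by $O(T^3)$ lists. The entries of a list are affine in their index. By \eqref{eq:meet}, the arcs (iii) between two lists are therefore the union of at most two bundles. For a type with two pins, the admissible pairs $(v,v')$ form a convex polygon. The cost is quadratic on it if $q=2$, and affine on each of $O(T^2)$ convex cells if $q=1$. Overlapping bundles only create parallel arcs. So $G_\omega$ has $O(T^7)$ bundles and $O(T^4n)$ nodes and other arcs. There are $O(T^2)$ scales, and $G_0$ has $O(T^5)$ arcs. By Lemma~\ref{lem:bundle}, the total size is $O(T^9n\log^2n)$.
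\end{proof}

The first assertion of the next corollary is the property proved by \citet{ndx}. The second is the additional guarantee.

\begin{corollary}
The relaxation of the Network formulation has the integral projection $\cP$ onto $\delta$. Moreover, after any of the variables $X_{j,t}$ and $\delta_{j,t}$ are fixed to $0$ or $1$, the optimal value of the MIP is at most $1+\eps$ times that of the relaxation.
\end{corollary}

\begin{proof}
The projection of $\cH$ is $\cP$, and scaling $z$ does not affect $\delta$. The fixings define a face $F$ of $\cP$. If $\delta\in F$ and $(\delta,(1+\eps)z)\in\cH$, then $(1+\eps)z$ is at least an average of $\Phi$ over vertices of $F$.
\end{proof}

\subsection{Weakness of the Extended Alternative Formulation and of Smaller Formulations}

We first record what happens without block (D).

\begin{proposition}[Zero Bound without Block (D)]\label{prop:zero}
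Let $x_1\ge0$, let $\Theta$ be the standard box, and let $M_t\ge(U^c-L^c)/2$, as holds for the constants of \citet{ndx}. Then the relaxation of the Extended Alternative formulation has optimal value zero.
\end{proposition}

\begin{proof}
Let $m=(L^m+U^m)/2$. The numbers $y_t-mx_t$ lie in $[L^c,U^c]$, and any two differ by at most $(U^m-L^m)x_T/2\le(U^c-L^c)/2$. Let $c$ be the midpoint of their range. The line $(m,c)$ then has $|e_t|\le M_t/2$ for all $t$. Use it for every segment, and set $X_{j,t}=j/K$, $\hat y=y$ and $z=0$. Blocks (C1) and (A2) hold because $\delta_{j,t}=1/K\le1/2$. Block (B2) holds because all lines coincide.
\end{proof}

We now turn to arbitrary formulations. They may depend on the data in any way and may use any auxiliary variables. The \emph{size} of a linear formulation is here its number of inequalities. The size of a semidefinite formulation is the total order of its matrix constraints.

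We use the factorization theorem in the following form \citep{yannakakis,braun,gouveia}. Suppose that a set with a linear formulation of size $k$ contains points $p_u$ and satisfies affine inequalities $f_\chi\ge0$. Then the matrix $(f_\chi(p_u))$ has nonnegative rank at most $k+1$. The same holds for semidefinite formulations and positive semidefinite (PSD) rank.

The link to PWL fitting is the next lemma, proved in Appendix~\ref{app:data}.

\begin{lemma}[Encoding a Sum]\label{lem:encode}
Fix $q\in\{1,2\}$ and $g\ge1$. Let $K=g+1$ if $q=1$ and $K=3g+1$ if $q=2$. There is a constant $C=C(g)\ge1$ with the following property. Let $n\ge2$ and $\eta>0$, and let $a_{b,i}\in[-1,1]$, for $b\in[g]$ and $i\in[n]$, be rational. Then there are rational data with $n\le T\le Cn^3$, a face $F$ of $\cP$, and affine functions $\lambda(\delta)$ and $\pi_{b,i}(\delta)$ such that the following hold for every $\Theta$ containing the standard box.
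\begin{enumerate}[label=(\alph*)]
\item Each vertex $\delta$ of $F$ selects one option $i_b$ in each group $b$, in the sense that $\pi_{b,i}(\delta)$ is $1$ for $i=i_b$ and $0$ otherwise. With $A(\delta)=\sum_ba_{b,i_b}$,
\[
\lambda(\delta)+\frac{|A(\delta)|^q}{Cn^6}-\eta\le\Phi(\delta)\le1.
\]
\item Every selection with sum zero is made by a vertex of $F$ with $\Phi(\delta)\le\lambda(\delta)+\eta$.
\end{enumerate}
\end{lemma}

For $u\in[N]^r$ and $\chi\in\{0,1\}^{r\times N}$, write $\chi(u)=(\chi_{1,u_1},\dots,\chi_{r,u_r})$. For $\varphi:\{0,1\}^r\to\R_+$, let $M_N^\varphi$ be the matrix with entries $\varphi(\chi(u))$. In the next two lemmas, $r$ and $\varphi$ are fixed and $N$ tends to infinity.

\begin{lemma}[Reduction to Matrix Rank]\label{lem:reduce}
Let $\varphi=\sum_{S\in\cS}\varphi_S$ be nonnegative, where $\varphi_S$ depends only on the variables in $S\subseteq[r]$ and $|S|\le3$. Let $\rho\in(0,1]$. For every $N\ge2$ there are an instance and an $\eps\in(0,1)$ with
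\[
r\le K\le3(r+|\cS|)+1,\qquad N\le T=O(N^9),\qquad1/\eps=O(N^{qr+22}/\rho),
\]
such that every $\eps$-tight linear (semidefinite) formulation has size at least the nonnegative (PSD) rank of $M_N^{\varphi+\rho}$ minus one. The number $K$ does not depend on $N$.
\end{lemma}

\begin{proof}
Use one group for each $k\in[r]$, whose options are the values $u_k\in[N]$. Use one group for each $S\in\cS$, whose options are the vectors $u^S\in[N]^S$. Repeat options so that every group has $n=N^3$ of them. Put
\[
\nu_k=\sum_{S\ni k}(u^S_k-u_k)\quad(k\in[r]),\qquad\nu_{r+1}=\sum_k\sum_{S\ni k}\big((u_k^S)^2-u_k^2\big).
\]
We have $\sum_k\sum_{S\ni k}(u_k^S-u_k)^2=\nu_{r+1}-2\sum_{k\le r}u_k\nu_k$. So all $\nu_k$ vanish exactly when each $u^S$ is the restriction of $u$. Since $|\nu_k|<|\cS|N$ for $k\le r$, this happens exactly when
\[
\sum_{k=1}^{r+1}(|\cS|N)^{k-1}\nu_k=0.
\]
The left side is a sum of one integer per group, each of absolute value at most some integer $Z=O(N^{r+2})$. Divide these integers by $Z$ to obtain the $a_{b,i}$.

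Let $C_\varphi=1+\sum_S\max|\varphi_S|$, $D=C_\varphi Cn^6Z^q$ and $\eps=\rho/(3D)$, and apply Lemma~\ref{lem:encode} with $\eta=\eps$. For each $\chi$, let $f_\chi(\delta)$ be the linear combination of the $\pi_{b,i}(\delta)$ that gives option $u^S$ the weight $\varphi_S((\chi_{k,u^S_k})_{k\in S})$ and gives the options $u_k$ weight zero. Every vertex of $F$ satisfies
\[
D\big(\Phi(\delta)-\lambda(\delta)+\eps\big)+f_\chi(\delta)\ge0.
\]
Indeed, if $A(\delta)=0$, the first term is nonnegative and $f_\chi(\delta)=\varphi(\chi(u))\ge0$. Otherwise $|A(\delta)|\ge1/Z$, and the first term is at least $C_\varphi\ge|f_\chi(\delta)|$.

Restrict an $\eps$-tight formulation to $\delta\in F$, which adds only equations. For any of its points $(\delta,z)$, the vector $\delta$ is a convex combination of vertices of $F$, and $(1+\eps)z$ is at least the same combination $\bar\Phi$ of their errors. As $\bar\Phi\le1$, we get $z\ge\bar\Phi-\eps$. The restricted formulation therefore satisfies
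\[
D\big(z-\lambda(\delta)+2\eps\big)+f_\chi(\delta)\ge0\qquad\text{for all }\chi.
\]
By Lemma~\ref{lem:encode}(b), for each $u$ it contains a point $(\delta^u,\lambda(\delta^u)+\eps)$, where $\delta^u$ selects $u$ and its restrictions. The slack at this point is $\rho+\varphi(\chi(u))$, and the factorization theorem applies.
\end{proof}

Rank bounds of the following kind are known from the methods of \citet{chan} and \citet[Section~7]{lrs}. We give a short proof of the version we need, using sunflowers in the manner of \citet{razborov}.

\begin{lemma}[A Nonnegative Rank Bound]\label{lem:rank}
Let $r\ge2$ and $\varphi(\beta)=(\beta_1+\dots+\beta_r-1)^2$. Then $M_N^{\varphi+1/N}$ has nonnegative rank $\Omega((N/\log N)^r)$.
\end{lemma}

\begin{proof}
Let $L=\lceil2^rr\ln N\rceil$. Put $W(u,\chi)=1$ if $\chi(u)$ contains no one, $W(u,\chi)=-L$ if it contains exactly one, and $W(u,\chi)=0$ otherwise. For a matrix $M$, let $\langle W,M\rangle=\sum_u\mathbb E_\chi W(u,\chi)M(u,\chi)$, with $\chi$ uniform. For large $N$,
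\[
\langle W,M_N^{\varphi+1/N}\rangle\ge N^r2^{-r}(1-Lr/N)\ge N^r2^{-r-1}.
\]

Now let $M$ be the indicator of a rectangle, and view each of its rows $u$ as the set $\{(k,u_k):k\in[r]\}$. By the sunflower lemma \citep{erdos}, any family of more than $r!L^r$ sets of size $r$ contains $L$ sets that consist of a common core and pairwise disjoint nonempty petals. Remove such sunflowers one at a time until at most $r!L^r$ rows remain.

Suppose that $\chi$ has exactly one $1$ on some petal of a sunflower. Then the sum of $W(u,\chi)$ over that sunflower is nonpositive: either the core contains a $1$ and no term is positive, or some term equals $-L$. The remaining $\chi$ have probability at most $(1-2^{-r})^L\le N^{-r}$, and for them the sum is at most $L$. There are at most $N^r/L$ sunflowers, so $\langle W,M\rangle\le r!L^r+1$.

Each rank-one term of a nonnegative factorization of $M_N^{\varphi+1/N}$ has entries at most $r^2$. It is thus $r^2$ times a convex combination of indicators of rectangles. So there are at least $N^r2^{-r-1}/(r^2(r!L^r+1))$ terms.
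\end{proof}

\begin{proposition}[Lower Bounds on Size]\label{prop:lower}
Let $q\in\{1,2\}$, and let $\Theta$ be the standard box, any larger box, or $\R^2$.
\begin{enumerate}[label=(\alph*)]
\item For every $c>0$ and $0\le\gamma<1/q$, there are instances with a fixed $K$ and arbitrarily large $T$, each with an $\eps\in(0,1)$, for which every $\eps$-tight linear formulation has size greater than $T^c\eps^{-\gamma}$.
\item There is an absolute constant $c>0$ such that, for infinitely many $K$, there are instances with arbitrarily large $T$ for which every semidefinite formulation of $\cH$ has size at least $T^{cK}$. The same bound holds for $\eps$-tight formulations with some $\eps\ge T^{-O(K)}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The function of Lemma~\ref{lem:rank} is a sum of functions of at most two variables. Lemma~\ref{lem:reduce} with $\rho=1/N$ gives instances that need size at least $N^{r-1}$ for large $N$. On these instances,
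\[
T^c\eps^{-\gamma}=O\big(N^{9c+\gamma(qr+23)}\big).
\]
Since $\gamma q<1$, this exponent is less than $r-1$ for a large enough fixed $r$.

(b) We use two known results.
\begin{itemize}
\item \citet{grigoriev} and \citet{schoenebeck}: there is a constant $c_1>0$ such that, for all large $r$, some system of $O(r)$ parity equations, each on three of $r$ Boolean variables, is unsatisfiable but has a pseudo-expectation. This is a linear functional that maps $1$ to $1$, is nonnegative on squares of polynomials of degree at most $c_1r$, and vanishes on the indicator of the violation of each equation.
\item \citet[Theorem~1.8]{lrs}: if a fixed $\psi:\{0,1\}^r\to\R_+$ has sum-of-squares degree $d+2$, then the matrix $(\psi(\chi_U))$, indexed by the $r$-subsets $U\subseteq[N]$ and by $\chi\in\{0,1\}^N$, has PSD rank $\Omega((N/\log N)^{d/4})$.
\end{itemize}
The latter matrix is the submatrix of $M_N^\psi$ given by increasing $u$ and by arrays $\chi$ with equal rows.

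Let $\varphi\ge0$ be the number of violated equations minus one, and let $\psi=\varphi+1/2$. The pseudo-expectation of $\psi$ is $-1/2$, so its sum-of-squares degree exceeds $2c_1r$. Lemma~\ref{lem:reduce} with $\rho=1/2$ gives instances with $K=\Theta(r)$. For large $N$, they satisfy $N\le T\le N^{10}$ and $1/\eps\le N^{2r+23}$, and they need size $N^{\Omega(r)}=T^{\Omega(K)}$. A formulation of $\cH$ is in particular $\eps$-tight.
\end{proof}

Part (a) matches the exponents of $1/\eps$ in Proposition~\ref{prop:main} for $q=1$, and for $q=2$ with inactive bounds. Part (b) is optimal up to the constant $c$, because there are at most $(T+1)^{K-1}$ assignments. It also covers formulations with convex quadratic or second-order cone constraints, since these are semidefinite representable.

\section{Conclusion}\label{sec:concl}

Integrality in the segment-assignment variables extends, at polynomial size, to a description of the joint hull of assignment and fitting error within any factor $1+\eps$. The factor cannot be removed. Among linear formulations, the best exponent of $1/\eps$ is $1$ for the $\ell_1$ loss and $1/2$ for the $\ell_2$ loss with inactive bounds.

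Three questions remain open. For the $\ell_2$ loss with active bounds, we only know that the best exponent lies in $[1/2,1]$. Our lower bounds use unevenly spaced observations, so smaller formulations may exist for $x_t=t$. Finally, practical use would require a much lower power of $T$, or a way to generate only the useful part of block (D).

\appendix
\section*{Appendix}

\section{Compact Flow Description Supporting Lemma~\ref{lem:bundle}}\label{app:bundle}

\paragraph{Reduction to squares.} Partition the integer points of the polygon into maximal dyadic squares. If such a square has side $p$, its parent contains points both inside and outside the polygon, so the convex hull of the parent meets the boundary. The boundary consists of four monotone arcs, and therefore meets $O(n/p)$ parents. The sides of all the squares thus sum to $O(n\log n)$.

The triple $(\mu,\nu,\zeta)$ is the sum of the triples of the squares. It suffices to describe the triples of one square of side $p$ with size $O(p\log 2p)$.

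\paragraph{One square.} Index the square by $[p]^2$. After reversing one index if necessary, the cost has the form $c_1(i)+c_2(k)-\lambda ik$ with $\lambda\ge0$. A flow $f$ with marginals $\mu,\nu\ge0$ exists exactly when their totals agree, and the first two cost terms are linear in $\mu$ and $\nu$.

Put $F_a=\sum_{i\ge a}\mu_i$ and $F'_b=\sum_{k\ge b}\nu_k$. Then
\[
\sum_{i,k}ikf_{ik}=\sum_{a,b\in[p]}\ \sum_{i\ge a,\,k\ge b}f_{ik}\le\sum_{a,b\in[p]}\min\{F_a,F'_b\},
\]
with equality for the order-preserving flow.

For $u\in\R^{2p}$, let $S(u)=\sum_{i<k}\min\{u_i,u_k\}$. Since $F$ and $F'$ are nonincreasing, the last sum above equals
\[
S(F,F')-\sum_a(a-1)(F_a+F'_a).
\]
The least cost is therefore a linear function of $(\mu,\nu)$ minus $\lambda S(F,F')$, and it remains to describe the condition $s\le S(u)$.

Sorting $u$ shows that $S(u)$ is the minimum of $\langle\pi,u\rangle$ over all permutations $\pi$ of $(0,\dots,2p-1)$. \citet{goemans} describes the convex hull of these permutations with $O(p\log2p)$ variables and constraints. By LP duality, $s\le S(u)$ holds exactly when the dual of this minimization has a feasible solution of value at least $s$. That is a linear system of the same order of size. \qed

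\section{Data Construction Supporting Lemma~\ref{lem:encode}}\label{app:data}

The data lie close to a very steep PWL function. A tiny displacement of a breakpoint then acts on the residuals as a jump of prescribed size.

\paragraph{The data.} Let $J=K-1$ and $Y=g+2$. For each $j\in[J]$ we will choose distinct rationals $s_{j,1},\dots,s_{j,n}$. We will also choose a finite multiset of \emph{background locations} in $[0,J+1]\setminus[J]$. Given these and a large integer $\Lambda$, define lines by $f_1=0$ and $f_{j+1}(x)=f_j(x)+\Lambda(x-j)$. The observations are of two kinds.
\begin{itemize}
\item Cluster $j\in[J]$ consists of $n$ pairs. Pair $i$ has abscissas $j+s_{j,i}/\Lambda$ and $j+s_{j,i}/\Lambda+1/\Lambda^2$. One of its observations lies at height $Y$ above $f_{j+1}$, and the other lies $Y$ below. The upper one comes first if and only if $i=1$.
\item Each background location $\xi\in[j-1,j]$ gives one observation on $f_j$, with a rational abscissa within $1/\Lambda$ of $\xi$. These abscissas are distinct.
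\end{itemize}

With the conventions $X_{j,0}=1$ and $X_{j,T+1}=0$, the differences $X_{j,t}-X_{j,t+1}$ are nonnegative affine functions on $\cP$. Let $F$ be the face on which they vanish, except when $t$ is the first observation of a pair in cluster $j$. A vertex of $F$ places each breakpoint $j$ inside an arbitrary pair $p_j$ of cluster $j$. The remaining differences are the indicators of these choices. Write $s_j=s_{j,p_j}$ and $s_{J+1}=0$.

\paragraph{The limit $\Lambda\to\infty$.} First let $\Theta=\R^2$. Consider a fit for a vertex of $F$, with meeting abscissas $r_1,\dots,r_J$, and put $r_0=0$. Let $\psi_j=\ell_j-f_j$. Set $v_j=\psi_{j+1}(r_j)$ for $0\le j\le J$, and $v_{J+1}=\psi_{J+1}(J+1)$. Continuity says that
\[
\psi_j(r_j)=v_j+\Lambda(r_j-j)\qquad(j\in[J]),
\]
and $|\Lambda(r_j-j)-s_j|\le1/\Lambda$. For given $r_1,\dots,r_J$, the fits are thus parametrized by $v\in\R^{J+2}$, and the residuals are affine in $v$. As $\Lambda\to\infty$, their coefficients converge, uniformly in the $r_j$, to those of
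\begin{equation}\label{eq:limit}
\begin{aligned}
&(j-\xi)v_{j-1}+(\xi-j+1)(v_j+s_j)&&\text{at a background location }\xi\in[j-1,j],\\
&v_j+(s_j-s_{j,i})_+\pm Y&&\text{at pair $i$ of cluster $j$}.
\end{aligned}
\end{equation}
For both backgrounds used below, the linear part of \eqref{eq:limit} is injective. Hence the optimal $v$ stay bounded, and $\Phi(\delta)$ converges to the minimum $\Phi_\infty(\delta)$ over $v$ of the loss of \eqref{eq:limit}.

The optimal lines have coefficients $O(\Lambda)$. The pairs produce slopes $\pm2Y\Lambda^2+O(\Lambda)$, and some observation has $x_t\ge1$ and $y_t=O(\Lambda)$. So the standard box eventually contains $[-\Lambda^2,\Lambda^2]^2$, and it does not affect $\Phi$ on $F$.

From now on, implied constants depend only on $g$. We will find an affine $\lambda$ such that, at all vertices of $F$,
\begin{equation}\label{eq:goal}
\lambda(\delta)+\Omega(1/n)\,|A(\delta)|^q\le\Phi_\infty(\delta)\le O(n^5),
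\end{equation}
and such that every selection with sum zero is made by a vertex with $\Phi_\infty=\lambda$. The lemma then follows by taking $\Lambda$ large and rescaling the responses so that all losses are divided by $\Theta(n^5)$.

\paragraph{Case $q=1$.} Here $J=g$, and group $b$ selects $i_b=p_b$. Take $s_{j,i}=(-1)^ja_{j,i}$. Since $\Phi_\infty$ is continuous in these numbers, they can afterwards be made distinct at an arbitrarily small cost, which is absorbed in $\eta$.

The background locations are $0$, $J+1$ and the midpoints $j-\frac12$ for $j\in[J+1]$. Their residuals are $v_0$, $v_{J+1}$ and $(v_{j-1}+v_j+s_j)/2$. We have
\[
\sum_{j=1}^{J+1}(-1)^j(v_{j-1}+v_j+s_j)=A(\delta)-v_0+(-1)^{J+1}v_{J+1},
\]
so the background has loss at least $|A(\delta)|/2$. Every pair has loss at least $2Y$. Thus $\Phi_\infty\ge\lambda+|A|/2$, with the constant $\lambda=2Ygn$.

If $A(\delta)=0$, take $v_0=0$ and $v_j=-v_{j-1}-s_j$. All background residuals then vanish. Also $|v_j+(s_j-s_{j,i})_+|\le g+2=Y$, so every pair has loss exactly $2Y$, and $\Phi_\infty=\lambda$. Taking $v=0$ shows that $\Phi_\infty=O(n)$ at every vertex. This proves \eqref{eq:goal}.

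\paragraph{Case $q=2$: the quadratic form.} Here $J=3g$. Group $b$ uses the breakpoints in $\Gamma_b=\{3b-2,3b-1,3b\}$ and selects $i_b=p_{3b-1}$. Let $W=C_0n^3$, where the integer $C_0=C_0(g)$ is large, and put $\varrho=n/W$. The background consists of $W$ copies of each of $j-\frac23$ and $j-\frac13$, for $j\in[J+1]$. The terms $\pm Y$ add the constant $2Y^2Jn$ to the loss. We include this constant in $\lambda$ and omit it below.

Let $s_{j,1}=0$ and $s_{j,k+1}=s_{j,k}+d_{j,k}$, with increments $d_{j,k}>0$ to be chosen. Let $B_j\in\R^T$ be the coefficient vector of $v_j$ in \eqref{eq:limit}, and let $B$ have the columns $B_0,\dots,B_{J+1}$. Let $u_{j,k}$ be $B_j$ with all entries after pair $k$ of cluster $j$ set to zero. If $\Pi$ is the orthogonal projection onto the complement of the columns of $B$, then
\begin{equation}\label{eq:quad}
\Phi_\infty(\delta)=\Big\|\sum_j\sum_{k<p_j}d_{j,k}\Pi u_{j,k}\Big\|^2.
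\end{equation}

Let $(j,k)\le(j',k')$ in lexicographic order. The vectors $u=u_{j,k}$ and $\bar u=B_{j'}-u_{j',k'}$ have disjoint supports, and $\Pi u_{j',k'}=-\Pi\bar u$. With $H=(B^\top B/W)^{-1}$, it follows that
\[
W^{-1}\langle\Pi u_{j,k},\Pi u_{j',k'}\rangle=(B^\top u/W)^\top H\,(B^\top\bar u/W).
\]
The matrix $B^\top B$ is positive definite and tridiagonal, with positive entries next to the diagonal. The inverse of such a matrix satisfies $H_{ii'}=H_{i,J+1}H_{0,i'}/H_{0,J+1}$ for $i\le i'$ \citep{gantmacher}. Moreover, $B^\top u$ is supported on $\{j-1,j\}$ and $B^\top\bar u$ on $\{j',j'+1\}$. Hence the inner product factors:
\begin{equation}\label{eq:factor}
W^{-1}\langle\Pi u_{j,k},\Pi u_{j',k'}\rangle=\alpha_{j,k}\beta_{j',k'},\qquad
\alpha_{j,k}=\frac{(HB^\top u)_{J+1}}{W},\quad\beta_{j',k'}=\frac{(HB^\top\bar u)_0}{WH_{0,J+1}}.
\end{equation}

Let $\alpha_j$ and $\beta_j$ be the same quantities computed without the cluster observations. They depend only on $g$ and $j$. The clusters contribute $O(\varrho)$ to $B^\top B/W$, $B^\top u/W$ and $B^\top\bar u/W$. So $\alpha_{j,k}=\alpha_j+O(\varrho)$ and $\beta_{j,k}=\beta_j+O(\varrho)$.

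Let $Q$ be the symmetric $J\times J$ matrix with $Q_{jj'}=\alpha_j\beta_{j'}$ for $j\le j'$. Then $s^\top Qs$ is the least sum of squares, over the $2(J+1)$ distinct background locations, of a function that is affine on each $(j-1,j)$ and drops by $s_j$ at $j$. The drop at $j$ is the combination, with weights $(-1,2,-2,1)$, of the values at the four nearest locations. By the formula for a minimum-norm solution, $Q^{-1}$ is the Gram matrix of these weight vectors. It is tridiagonal, with $10$ on the diagonal and $4$ next to it. In particular, $Q\succeq I/18$.

\paragraph{Case $q=2$: choice of the increments.} Let $\theta^b$ equal $(\frac25,1,\frac25)$ on $\Gamma_b$ and zero elsewhere, and put $\theta=\sum_b\theta^b$. From the form of $Q^{-1}$,
\begin{equation}\label{eq:theta}
Q\theta^b=\tfrac1{10}\mathbf e_{3b-1},
\end{equation}
where $\mathbf e_j$ is a unit vector. Since $\alpha_j\beta_j=Q_{jj}>0$, rows $3b$ and $3b-2$ of \eqref{eq:theta} give
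\[
\sum_{j\in\Gamma_b}\theta_j\alpha_j=\sum_{j\in\Gamma_b}\theta_j\beta_j=0.
\]
For $j<j'$, the corresponding principal minor of $Q$ is $\alpha_j\beta_{j'}(\alpha_{j'}\beta_j-\alpha_j\beta_{j'})>0$. So $(\alpha_j,\beta_j)$ and $(\alpha_{j'},\beta_{j'})$ are linearly independent.

For large $C_0$ we can therefore set $d_{3b-1,k}=1$ and solve the two equations
\begin{equation}\label{eq:incr}
\sum_{j\in\Gamma_b}d_{j,k}\alpha_{j,k}=\sum_{j\in\Gamma_b}d_{j,k}\beta_{j,k}=\varrho\,(a_{b,k+1}-a_{b,k})
\end{equation}
for $d_{3b-2,k}$ and $d_{3b,k}$. The solution is rational and satisfies $d_{j,k}=\theta_j+O(\varrho)$, so it is positive.

\paragraph{Case $q=2$: verification.} Call a vertex \emph{tied} if $p_j=i_b$ for all $b$ and all $j\in\Gamma_b$. Every selection is made by a tied vertex. At a tied vertex, \eqref{eq:quad}, \eqref{eq:factor} and \eqref{eq:incr} give
\[
\Phi_\infty/W=\sum_bD_b(i_b)+\varrho^2\sum_{b\ne b'}(a_{b,i_b}-a_{b,1})(a_{b',i_{b'}}-a_{b',1}).
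\]
Here $D_b(i)$ collects the terms within group $b$, and $D_b(i)=(i-1)^2/10+O(n^2\varrho)$ by \eqref{eq:theta}. The sum over $b\ne b'$ differs from $A^2$ by $O(1)$ bounded terms, each of which depends on at most one $i_b$. Hence, at tied vertices,
\[
\Phi_\infty/W=\varrho^2A^2+\sum_bc_b(i_b),\qquad\text{where } c_b(i)=(i-1)^2/10+O(n^2\varrho).
\]
Define $\lambda=W\sum_{b,i}c_b(i)\pi_{b,i}$. Then $\Phi_\infty=\lambda+W\varrho^2A^2$ at tied vertices.

At an arbitrary vertex, $\Phi_\infty/W=\zeta^\top Q\zeta+O(n^2\varrho)$, where $\zeta_j=\theta_j(p_j-1)$. Write $\zeta=\sum_b(i_b-1)\theta^b+\zeta'$. The vector $\zeta'$ vanishes at every index $3b-1$, so \eqref{eq:theta} gives
\[
\zeta^\top Q\zeta=\sum_b(i_b-1)^2/10+\zeta'^\top Q\zeta'.
\]
If the vertex is not tied, then $|\zeta'_j|\ge2/5$ for some $j$, and so $\zeta'^\top Q\zeta'\ge2/225$. Since $n^2\varrho=1/C_0$, for large $C_0$ we obtain
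\[
(\Phi_\infty-\lambda)/W\ge2/225-O(1/C_0)\ge\varrho^2g^2\ge\varrho^2A^2.
\]
Finally, $W\varrho^2=1/(C_0n)$, $\Phi_\infty=O(Wn^2)=O(n^5)$ and $T=O(n^3)$. This proves \eqref{eq:goal} and the lemma. \qed

\end{document}
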